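# The Limits of Generalized Envelope Theorems: Exact Classes of Value Functions of Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which functions are value functions under two hypotheses used in nonsmooth envelope theorems. First, suppose that the constraints can be locally ignored and that the Lipschitz objective is Clarke regular in the parameter. The value functions are then exactly the locally Lipschitz functions whose Fréchet subdifferential has a selection of the first Baire class. Each is generated with a single choice variable, by an objective that is infinitely differentiable in the choice and continuously differentiable in the parameter. If solutions must be unique, as many choice variables as parameters are sufficient and, in general, necessary. With one parameter the selection exists whenever the subdifferential is everywhere nonempty, but an example shows that this fails with two. Second, under Clarke's compactness hypothesis and the generalized Mangasarian–Fromovitz condition stated with partial gradients, the value functions are exactly the pointwise Lipschitz functions. Thus Clarke regularity can be lost almost everywhere in the first setting, including in dynamic programming, and bounded variation can be lost in the second.

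**Keywords** Envelope theorem · Lipschitz program · Clarke regularity · Fréchet subdifferential · Baire class one · Dynamic programming

## 1 Introduction

An envelope theorem turns hypotheses on the primitives of a program into information about its value function. In economic models these hypotheses are most easily checked one variable at a time: a constraint qualification in the choice, and some form of differentiability in the parameter. The strongest conclusion that such hypotheses can support is a description of all the value functions compatible with them.

This description is known when the derivative of the objective in the parameter is jointly continuous and the choice set is fixed and compact. The value functions are then the lower-$C^1$ functions, which Spingarn [1] characterized by submonotonicity of the Clarke gradient. Clarke [2] proved that regularity in the parameter passes to the value function if the partial gradient is jointly upper semicontinuous, and Askri and LeVan [3] applied this result to growth models. Without joint conditions, Milgrom and Segal [4] and Oyama and Takenawa [5] gave examples in which differentiability of the value function fails at a point, in the latter case despite a unique solution. In a different setting, Bolte et al. [6] showed that smooth bilevel programs generate very general semicontinuous value functions.

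Morand, Reffett and Tarafdar [7] proposed envelope theorems for Lipschitz programs built on two hypotheses of the one-variable kind. The first is a nonsmooth Mangasarian–Fromovitz condition, from which they conclude that the value function is Lipschitz. The second is Clarke regularity in the parameter, from which they conclude that it is Clarke regular. We identify the exact class of value functions under each hypothesis. In particular, when partial gradients and regularity are understood with the other variable held fixed, these conclusions ([7], Theorem 2.1 and Propositions 3.1 and 4.3) do not follow from the hypotheses listed there. Our results give the strongest statements about the value function alone that can replace them.

In Sect. 2 we show that the constraint qualification, together with Clarke's compactness hypothesis, yields the pointwise Lipschitz property and nothing more.

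Section 3 contains the main result, which concerns programs whose constraints can be locally ignored. What regularity in the parameter passes to the value function is a field of Fréchet subgradients that is a pointwise limit of continuous functions. Every Lipschitz function with such a field arises from an unconstrained program with one choice variable, whatever the number $m$ of parameters. Requiring unique solutions raises the number of variables needed, in the worst case, to exactly $m$. We also construct a maximum of two concave functions on the plane that has a subgradient everywhere but no such field.

In Sect. 4 we apply these results to the set of points of regularity and to dynamic programming. The Appendices collect the standard facts that we use.

## 2 Lipschitz Programs

Let $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$ be open. We consider programs

$$V(s)=\max_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A:\ g(a,s)\le 0,\ h(a,s)=0\},\tag{1}$$

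where $f$ and the vector-valued functions $g$ and $h$ are Lipschitz on $A\times S$. Either kind of constraint may be absent. Throughout, *Lipschitz* means locally Lipschitz unless the word "globally" or a constant is added. The set of optimal solutions is $A^*(s)$. The symbol $\partial_a$ denotes Clarke's gradient or generalized Jacobian in $a$, with $s$ held fixed.

### 2.1 Constraint Qualifications

The following two hypotheses are those of [7], where they are traced to Hiriart-Urruty [8] and Clarke [9]. We write $\bar g$ for the vector of active inequality constraints.

**Definition 2.1** The *GMFCQ* holds at $a^*\in D(s^*)$ if every matrix in $\partial_a h(a^*,s^*)$ has full row rank and there is $y\in\mathbb R^n$ such that $\gamma y<0$ and $\upsilon y=0$ for all $(\gamma,\upsilon)\in\partial_a(\bar g,h)(a^*,s^*)$.

**Criterion 2.1** (Clarke's hypothesis at $s^*$) *The value $V(s^*)$ is finite, and for some compact $\Lambda\subset A$ and some $\varepsilon_0>0$, the set $A^*(s)$ meets $\Lambda$ whenever $|s-s^*|<\varepsilon_0$ and $V(s)\ge V(s^*)-\varepsilon_0$.*

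The GMFCQ at $s^*$ gives no control of partial gradients at other parameters. We therefore treat a change of parameter as a merely continuous perturbation and use Brouwer's theorem. The lemma below is a variant of classical open mapping and stability results (see Pourciau [10] and Auslender [11]).

**Lemma 2.1** *Let the GMFCQ hold at $a^*\in D(s^*)$. There are $C,\rho_0>0$ with the following property. If $0<\rho\le\rho_0$, $|a-a^*|\le\rho_0$, $|s-s^*|\le\rho$, $g_i(a,s^*)\le\rho$ for all $i$, and $|h(a,s^*)|\le\rho$, then $D(s)$ contains a point within $C\rho$ of $a$.*

*Proof* Take $|y|\le1$, and let $L\ge1$ be a Lipschitz constant of $(g,h)$ near $(a^*,s^*)$. For a vector $e$ in the target space of $h$, let $v(e)$ be the point of least norm of the compact convex set $\{M^\top e: M\in\partial_ah(a^*,s^*)\}$. The map $v$ is continuous and $|v(e)|\le L|e|$.

By the GMFCQ and compactness, there is $c>0$ such that all components of all the vectors $\gamma y$ are at most $-2c$, and

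$$e\cdot Mv(e)\ge|v(e)|^2\ge2c|e|^2\qquad\text{for all }M\in\partial_ah(a^*,s^*).$$

Choose $\varepsilon>0$ with $\varepsilon L\le c$ and $2L^2\varepsilon\le c^2$. By upper semicontinuity and the mean value theorem (Appendix A), there is a ball around $a^*$ within which, for $t\ge0$,

$$\bar g_i(b+ty,s^*)\le\bar g_i(b,s^*)-ct,\qquad |h(b+ty,s^*)-h(b,s^*)|\le\varepsilon t,$$

$$e\cdot[h(b+v(e),s^*)-h(b,s^*)]\ge c|e|^2 .$$

Set

$$t=\frac2c(1+L)\Big(1+\frac{L^2}{c}\Big)\rho,\qquad R=\frac{(1+L)\rho+\varepsilon t}{c},\qquad b=a+ty.$$

If $\rho_0$ is small, all points used below lie in that ball, and the constraints inactive at $(a^*,s^*)$ remain slack. For $|e|=R$,

$$e\cdot h(b+v(e),s)\ge cR^2-R(\rho+\varepsilon t)-RL\rho=0 .$$

Brouwer's theorem therefore gives $e$ with $|e|\le R$ and $h(b+v(e),s)=0$. If there are no equalities, take $v=0$. Finally,

$$\bar g_i(b+v(e),s)\le\rho-ct+L^2R+L\rho\le(1+L)\Big(1+\frac{L^2}c\Big)\rho-\frac{ct}2=0 .$$

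Thus $b+v(e)\in D(s)$. Its distance from $a$ is at most $t+LR$, which is a constant multiple of $\rho$. □

### 2.2 Pointwise Lipschitz Value Functions

A function $V:S\to\mathbb R$ is *pointwise Lipschitz* if

$$\limsup_{s'\to s}\frac{|V(s')-V(s)|}{|s'-s|}<\infty\qquad\text{for every }s\in S.$$

**Theorem 2.1** *For $V:S\to\mathbb R$, the following are equivalent.*

(a) *$V$ is the value function of a Lipschitz program satisfying Criterion 2.1 at every parameter and the GMFCQ at every optimal solution.*

(b) *$V$ is pointwise Lipschitz.*

(c) *$V$ is continuous and $V(s)=\max\{a\in\mathbb R: g(a,s)\le0\}$, where $g:\mathbb R\times S\to\mathbb R$ is Lipschitz and each $g(\cdot,s)$ is $C^\infty$ with a positive derivative.*

*Proof* (c) implies (a), since the solution $a=V(s)$ is continuous in $s$ and $y=-1$ satisfies the GMFCQ.

Assume (a), fix $s^*$, and take $a^*\in A^*(s^*)$. Lemma 2.1, with $a=a^*$ and $\rho=|s-s^*|$, gives $V(s)\ge V(s^*)-C'|s-s^*|$ near $s^*$.

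Suppose that $s_j\to s^*$ and $(V(s_j)-V(s^*))/|s_j-s^*|\to\infty$. By Criterion 2.1, along a subsequence there are $a_j\in A^*(s_j)$ converging to some $\bar a\in A$. This point is feasible at $s^*$ and $f(\bar a,s^*)\ge V(s^*)$, so it is optimal. Apply Lemma 2.1 at $\bar a$, with $a=a_j$, $s=s^*$ and $\rho=L|s_j-s^*|$, where $L$ is a local Lipschitz constant of the constraints. We obtain $V(s^*)\ge V(s_j)-C''|s_j-s^*|$, a contradiction. This proves (b).

Assume (b). Since $V$ is continuous, there is $P\in C^\infty(S)$ such that $W=V-P$ is bounded. The functions

$$W_j^+(s)=\sup_{y\in S}\{W(y)-j|y-s|\},\qquad W_j^-(s)=\inf_{y\in S}\{W(y)+j|y-s|\}$$

are $j$-Lipschitz and uniformly bounded, with $W_j^-\le W\le W_j^+$. Because $W$ is bounded and pointwise Lipschitz, for each $s$ both equal $W(s)$ when $j$ is large. Put $\mu_j=(W_j^++W_j^-)/2$ and $\omega_j=(W_j^+-W_j^-)/2$.

Let $\theta$ be nondecreasing and $C^\infty$, with $\theta=0$ on $[-1,1]$ and $\theta(t)=t$ for $|t|\ge2$. Define $\Theta(t,\omega)=\omega\theta(t/\omega)$ for $\omega>0$, and $\Theta(t,0)=t$. The partial derivatives of $\Theta$ are bounded for $\omega>0$, and $|\Theta(t,\omega)-t|\le2\omega$. Hence $\Theta$ is globally Lipschitz, and

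$$g(a,s)=\sum_{j\ge1}2^{-j}\,\Theta\big(a-P(s)-\mu_j(s),\ \omega_j(s)\big)$$

is Lipschitz.

Fix $s$. Every term is $C^\infty$ and nondecreasing in $a$, and it vanishes at $a=V(s)$ because $|W-\mu_j|\le\omega_j$. All but finitely many terms equal $2^{-j}(a-V(s))$. Thus $g(\cdot,s)$ is $C^\infty$, has a positive derivative, and vanishes at $V(s)$. This proves (c). □

**Application** The function $V(s)=s^2\sin(s^{-2})$, with $V(0)=0$, is differentiable and hence pointwise Lipschitz. It has unbounded variation near $0$. The hypotheses of Theorem 2.1 of [7] therefore imply neither the Lipschitz property nor absolute continuity. This is so even with a linear objective, a unique solution, and a single constraint whose gradient in $a$ never vanishes.

## 3 The Reach of Clarke Regularity

We now exclude the influence of the constraints, as in Sect. 3.2.1 of [7].

**Criterion 3.1** *Every $s\in S$ has a neighborhood $N$ and a compact set $\Lambda\subset A$ such that $\emptyset\ne A^*(s')\subset\Lambda\subset D(s')$ for all $s'\in N$.*

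Under this criterion $V=\max_{a\in\Lambda}f(a,\cdot)$ on $N$, so $V$ is Lipschitz. The part of the graph of $A^*$ lying over a compact subset of $S$ is compact. Moreover,

$$a\in A^*(s)\quad\Longrightarrow\quad f(a,\cdot)\le V\text{ near }s,\text{ with equality at }s.\tag{2}$$

**Definition 3.1** A *regular program* is a Lipschitz program satisfying Criterion 3.1 in which $f(a,\cdot)$ is Clarke regular at $s$ whenever $a\in A^*(s)$.

Clarke regularity is called upper Clarke regularity in [7]. We denote by $\partial_FV(s)$ the set of *Fréchet subgradients* of $V$ at $s$, that is, the vectors $p$ with

$$V(s+v)\ge V(s)+p\cdot v-o(|v|).$$

A *Baire one selection* of $\partial_FV$ is a pointwise limit $p$ of continuous functions such that $p(s)\in\partial_FV(s)$ for every $s$.

### 3.1 The Central Characterization

**Theorem 3.1** *Let $S\subset\mathbb R^m$ be open. For $V:S\to\mathbb R$, the following are equivalent.*

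(a) *$V$ is the value function of a regular program.*

(b) *$V$ is Lipschitz and $\partial_FV$ has a Baire one selection.*

(c) *$V$ is the value function of an unconstrained regular program with $A=\mathbb R$, in which every $f(a,\cdot)$ is $C^1$ and the partial derivatives of $f$ in $a$ of all orders exist and are jointly continuous.*

(d) *$V$ is the value function of an unconstrained regular program with $A=\mathbb R^m$, in which every $f(a,\cdot)$ is $C^1$ and $A^*(s)=\{s\}$ for all $s$.*

*Proof* Each of (c) and (d) implies (a). We prove that (a) implies (b), and then derive (c) and (d) from Propositions 3.1 and 3.2 below. Throughout, $\kappa$ is a smooth probability density supported in the unit ball, and $\kappa_\varepsilon$ is its rescaling to radius $\varepsilon$.

Assume (a). Let $G=\{(a,s):a\in A^*(s)\}$, and let $\pi:G\to S$ be the projection. For $(a,s)\in G$, the directional derivative $d(\cdot)$ of $f(a,\cdot)$ at $s$ is sublinear, by regularity. Define

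$$\xi(a,s)=\int\nabla d(v)\,\kappa(v)\,dv=-\int d(v)\,\nabla\kappa(v)\,dv .$$

Wherever $\nabla d(v)$ exists, $\nabla d(v)\cdot x\le d(v+x)-d(v)\le d(x)$. Hence $\xi(a,s)\cdot x\le d(x)$ for all $x$. The difference quotients of the Lipschitz function $f(a,\cdot)$ converge to $d$ uniformly on the unit ball, so $\xi(a,s)$ is a Fréchet subgradient of $f(a,\cdot)$ at $s$. By (2), $\xi(a,s)\in\partial_FV(s)$.

On each compact subset of $G$, the function $\xi$ is the pointwise limit, as $j\to\infty$, of the continuous functions

$$-j\int[f(a,s+v/j)-f(a,s)]\,\nabla\kappa(v)\,dv .$$

Since $G$ is $\sigma$-compact, preimages of open balls under $\xi$ are $\sigma$-compact (Appendix B). Consequently, for every $\varepsilon>0$, each closed subset of $G$ is a countable union of compact sets on which $\xi$ has oscillation at most $\varepsilon$.

We now select solutions by an argument that goes back to Saint Raymond [12]. We construct successively finer countable partitions of $S$ into $F_\sigma$ sets. Each piece $T$ carries a closed set $H\subset G$ with $T\subset\pi(H)$. At stage $0$, take $T=S$ and $H=G$. At stage $i\ge1$, for each piece $T$ of stage $i-1$, write its set as $H=\bigcup_lH_l$, where $H_l$ is compact and $\xi$ has oscillation at most $2^{-i}$ on $H_l$. Split $T$ into the $F_\sigma$ sets

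$$T_l=\big(T\cap\pi(H_l)\big)\setminus\bigcup_{l'<l}\pi(H_{l'}),$$

and attach $H_l$ to $T_l$.

For each $s$, the pieces containing $s$ determine a decreasing sequence of nonempty compact sets $H\cap\pi^{-1}(s)$. Choose $(a(s),s)$ in their intersection and put $p(s)=\xi(a(s),s)$. Then $p$ has oscillation at most $2^{-i}$ on each piece of stage $i\ge1$. The preimage of an open set under $p$ is therefore a union of pieces, and so it is $F_\sigma$. Thus $p$ is Baire one, which proves (b).

Now assume (b). If $\psi\in C_c^\infty(S)$ is nonnegative and $P\in C^\infty(S)$, then $\psi(V-P)$, extended by zero, is globally Lipschitz on $\mathbb R^m$. Its Fréchet subdifferential has the Baire one selection $\psi(p-\nabla P)+(V-P)\nabla\psi$. Choose $\psi_i\in C_c^\infty(S)$ with values in $[0,1]$ and locally finite supports, such that the sets $\{\psi_i=1\}$ cover $S$.

For (c), take a smooth $P<V$, and let $f_i$ be given by Proposition 3.1 for $\psi_i(V-P)$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and supported in $]-1,2[$. Put

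$$f(a,s)=P(s)+\sum_i\vartheta(a-3i)\,\psi_i(s)\,f_i(a-3i,s).$$

For each $a$, at most one term of the sum is nonzero, and it is at most $V(s)-P(s)$. Equality is attained by choosing $i$ with $\psi_i(s)=1$ and maximizing $f_i$. Since $V-P>0$, every maximizer lies in $[3i-1,3i+2]$ for some $i$ with $\psi_i(s)>0$. Local finiteness gives Criterion 3.1 and the required smoothness.

For (d), renormalize so that $\sum_i\psi_i^2=1$. Let $f_i$ be given by Proposition 3.2 for $\psi_iV$, and put $f(a,s)=\sum_i\psi_i(s)f_i(a,s)$. Then $f(s,s)=V(s)$, and $f(a,s)<V(s)$ for $a\ne s$. □

### 3.2 One Choice Variable

A single choice must serve many parameters at once. The choice variable will encode, along a rapidly decreasing sequence of scales, an approximate subgradient and the size of its error. Parameters with the same code share one minorant of $V$, which is assembled scale by scale in the manner of Whitney's extension theorem. The error is recorded from below as well as from above. This is what makes the minorant $C^1$ for every code.

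**Proposition 3.1** *Let $V:\mathbb R^m\to\mathbb R$ be globally Lipschitz, and let $\partial_FV$ have a Baire one selection. There is a globally Lipschitz $f:\mathbb R\times\mathbb R^m\to\mathbb R$ such that $V(s)=\max_af(a,s)$ and all maximizers lie in $[0,1]$. Every $f(a,\cdot)$ is $C^1$, and each partial derivative of $f$ in $a$ of positive order is bounded and jointly continuous.*

*Proof* After scaling, $V$ is $1$-Lipschitz. Write the selection as $p=\lim p_k$, with $p_k$ continuous and $|p_k|\le1$.

*Step 1: Codes.* For $k\ge1$, let $Q_k$ be a finite $1/k$-net in the closed unit ball of $\mathbb R^m$, and let

$$\Sigma_k=Q_k\times\{1/k,\,2/k,\dots,2\}.$$

A *word* of length $k$ is an element $w$ of $\Sigma_1\times\dots\times\Sigma_k$. We write $w^-$ for $w$ with its last letter removed.

Starting from $I_\emptyset=[0,1]$, choose nondegenerate closed intervals with

$$I_w\subset\operatorname{int}J_w\subset J_w\subset I_{w^-},$$

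such that the intervals $J_w$ for words of equal length are disjoint. Choose smooth $\theta_w:\mathbb R\to[0,1]$, equal to $1$ on $I_w$ and to $0$ off $J_w$. Let $M_k\ge1$ bound the derivatives of order at most $k$ of all $\theta_w$ with $w$ of length $k$. Then fix scales $\delta_k>0$ with

$$\delta_{k+1}\le\delta_k/4,\qquad M_k\delta_k\le2^{-k}.$$

For $|q|\le1$, define the error

$$e_k(s,q)=\max_{|v|\le25\delta_k}\frac{V(s)+q\cdot v-V(s+v)}{|v|+\delta_{k+1}}\in[0,2].$$

It is continuous in $s$. For each $k$, the closed sets

$$E_k(q,\eta)=\{s:\ |p_k(s)-q|\le1/k,\ \ \eta-1/k\le e_k(s,q)\le\eta\},\qquad(q,\eta)\in\Sigma_k,$$

therefore cover $\mathbb R^m$.

In Steps 2–4 we fix an infinite word $((q_k,\eta_k))_{k\ge1}$. Put

$$K_0=\mathbb R^m,\qquad K_k=\bigcap_{j\le k}E_j(q_j,\eta_j),\qquad K_\infty=\bigcap_kK_k .$$

If $s\in K_\infty$, then $q_k\to p(s)$. Since $p(s)\in\partial_FV(s)$, it follows that $e_k(s,q_k)\to0$. Hence

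$$K_\infty\ne\emptyset\quad\Longrightarrow\quad (q_k)\text{ converges and }\eta_k\to0.\tag{3}$$

All objects with index $k$ below are chosen to depend only on the first $k$ letters.

*Step 2: A minorant at each scale.* For $k\ge1$ with $K_k\neq\emptyset$, we construct a $C^\infty$ function $u_k$ on $\{\operatorname{dist}(\cdot,K_k)<4\delta_k\}$ such that

$$u_k\le V,\qquad|\nabla u_k-q_k|\le2\eta_k,\qquad u_k\ge V-5\eta_k\delta_{k+1}\ \text{ on }K_k.\tag{4}$$

Drop the index $k$, and put $\varepsilon=\delta_{k+1}$ and $W(y)=V(y)-q\cdot y$. By the definition of $K$,

$$W(s)\le W(y)+\eta(|y-s|+\varepsilon)\qquad\text{for }s\in K,\ |y-s|\le25\delta.\tag{5}$$

For $\operatorname{dist}(y,K)<5\delta$, let

$$H(y)=\max\{W(s)-2\eta|y-s|:\ s\in K,\ |s-y|\le20\delta\}.$$

Let $s$ attain this maximum, and let $s_0\in K$ be nearest to $y$. By maximality and (5),

$$2\eta|y-s|-2\eta|y-s_0|\le W(s)-W(s_0)\le\eta(|y-s|+|y-s_0|+\varepsilon).$$

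Thus $|y-s|\le3|y-s_0|+\varepsilon<16\delta$, so $s$ remains admissible at every point $y'$ of the domain with $|y'-y|\le4\delta$. By symmetry, $|H(y)-H(y')|\le2\eta|y-y'|$ for such pairs. Also, $H\le W+\eta\varepsilon$ by (5), and $H\ge W$ on $K$.

Convolution with $\kappa_\varepsilon$ changes $H$ by at most $2\eta\varepsilon$. Therefore

$$u_k(y)=q\cdot y+(H*\kappa_\varepsilon)(y)-3\eta\varepsilon$$

satisfies (4).

For $k=0$, take $q_0=0$, $\eta_0=1$ and $u_0=V*\kappa_{\delta_1}-2\delta_1$. Then (4) holds on $\mathbb R^m$, and $u_0<V$.

*Step 3: Gluing.* For $k\ge1$, let $N_k=\{\operatorname{dist}(\cdot,K_k)\le3\delta_k\}$. These closed sets decrease, and their intersection is $K_\infty$. Choose a smooth $\chi_k:\mathbb R^m\to[0,1]$, supported in $N_k$ and equal to $1$ on $\{\operatorname{dist}(\cdot,K_k)\le\delta_k\}$, with $|\nabla\chi_k|\le1/\delta_k$. Define

$$F_0=u_0,\qquad F_k=F_{k-1}+\chi_k(u_k-u_{k-1}),$$

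where the last term is zero off $N_k$. In particular, $F_k=F_{k-1}$ if $K_k$ is empty.

By induction, $F_k=u_k$ within distance $\delta_k$ of $K_k$, and

$$F_k=(1-\chi_k)u_{k-1}+\chi_ku_k\qquad\text{on a neighborhood of }N_k .$$

Hence $F_k$ is $C^\infty$ and $F_k\le V$.

Put $\sigma_k=\eta_{k-1}+\eta_k+|q_k-q_{k-1}|\le6$. By (4), we have $|u_k-u_{k-1}|\le5\sigma_k\delta_k$ on $K_k$, and $|\nabla u_k-\nabla u_{k-1}|\le2\sigma_k$ on $N_k$. Integrating along the segment from a nearest point of $K_k$ gives $|u_k-u_{k-1}|\le11\sigma_k\delta_k$ on $N_k$. Both $\nabla u_k$ and $\nabla u_{k-1}$ are within $2\sigma_k$ of $q_k$, so

$$|F_k-F_{k-1}|\le66\,\delta_k\ \text{ on }\mathbb R^m,\qquad|\nabla F_k-q_k|\le13\,\sigma_k\ \text{ on }N_k.\tag{6}$$

Off $N_k$ we have $\nabla F_k=\nabla F_{k-1}$. Every $F_k$ is therefore $79$-Lipschitz.

*Step 4: The limit is $C^1$.* By (6), $F_k$ converges uniformly to a $79$-Lipschitz function $F\le V$. By (4), $F=V$ on $K_\infty$.

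If $K_\infty=\emptyset$, each compact set misses $N_k$ for large $k$, and $F$ is $C^\infty$.

Otherwise, (3) shows that $(q_k)$ converges and $\sigma_k\to0$. Let $l>k$. If $y\notin N_k$, then $\nabla F_l(y)=\nabla F_k(y)$. If $y\in N_k$, let $j$ be the largest index in $[k,l]$ with $y\in N_j$. Then $\nabla F_l(y)=\nabla F_j(y)$, so

$$|\nabla F_l(y)-\nabla F_k(y)|\le13\sigma_j+|q_j-q_k|+13\sigma_k .$$

The gradients are thus uniformly Cauchy, and $F$ is $C^1$.

*Step 5: The objective.* Write $F_w$ for the function $F_k$ associated with a word $w$ of length $k$, and define

$$f(a,s)=u_0(s)+\sum_{k\ge1}\ \sum_{|w|=k}\theta_w(a)\,\big(F_w(s)-F_{w^-}(s)\big).$$

The terms of level $k$ have disjoint supports in $a$. By (6), the derivatives in $a$ of order at most $k$ of their sum are bounded by $66\cdot2^{-k}$. All derivatives of $f$ in $a$ of positive order therefore exist and are bounded and jointly continuous.

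If $w$ has length at least $2$ and $\theta_w(a)\ne0$, then $\theta_{w^-}(a)=1$. For fixed $a$ the series consequently telescopes. Its sum is either $u_0$, a convex combination of some $F_{w^-}$ and $F_w$, or the limit $F$ associated with an infinite word. In each case $f(a,\cdot)$ is $C^1$, $79$-Lipschitz, and at most $V$. In particular, $f$ is globally Lipschitz.

Every $s$ belongs to the set $K_\infty$ of some infinite word. Taking $a$ in the intersection of the corresponding intervals $I_w$ gives $f(a,s)=V(s)$. For $a\notin[0,1]$, we have $f(a,\cdot)=u_0<V$. □

**Application** The objective in Theorem 3.1(c) is jointly differentiable, because $f_a$ is continuous and each $f(a,\cdot)$ is differentiable. Thus neither joint differentiability, nor smoothness in the choice, nor a bound on the number of choice variables shrinks the class of value functions of regular programs. What these programs may lack is the joint continuity of $f_s$ required in the classical theorems.

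### 3.3 Unique Solutions

The next construction is related to Baire's representation of functions of the first class as diagonals of separately continuous functions [13].

**Proposition 3.2** *Under the hypotheses of Proposition 3.1, there is a Lipschitz $f:\mathbb R^m\times\mathbb R^m\to\mathbb R$ such that every $f(a,\cdot)$ is $C^1$, $f(s,s)=V(s)$, and $f(a,s)\le V(s)-|s-a|^2$.*

*Proof* Let $V$ be $L$-Lipschitz. By approximation on larger and larger balls, we may write the selection as $p=\lim p_k$, where $p_1=0$, $|p_k|\le L$, and $p_k$ is globally Lipschitz with some constant $L_k$. Choose $r_k>0$ with $r_{k+1}\le r_k/2$ and $r_k\max\{L_k,L_{k+1}\}\le1$.

Put $q(a,r)=0$ for $r\ge r_1$. For $r\in[r_{k+1},r_k]$, put

$$q(a,r)=p_{k+1}(a)+\tau_k(r)\big(p_k(a)-p_{k+1}(a)\big),$$

where $\tau_k$ increases smoothly from $0$ to $1$, is constant near the endpoints, and satisfies $|\tau_k'|\le4/r_k$. Then $r\,q(\cdot,r)$ is $1$-Lipschitz, and on this interval

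$$r\,|\partial_rq(a,r)|\le4|p_k(a)-p_{k+1}(a)|.$$

It follows that $\ell(a,v)=q(a,|v|)\cdot v$, with $\ell(a,0)=0$, is globally Lipschitz. It is $C^1$ in $v$, with gradient $p(a)$ at $v=0$.

Define

$$E(a,r)=\max_{|v|\le r}\{V(a)+\ell(a,v)-V(a+v)\},\qquad R(a,r)=\int_1^2E(a,tr)\,dt .$$

Both functions are Lipschitz. For fixed $a$, the function $E$ is nonnegative, nondecreasing in $r$, and $o(r)$ as $r\to0$. Hence $E(a,r)\le R(a,r)\le E(a,2r)$. For $r>0$,

$$\partial_rR(a,r)=\frac{2E(a,2r)-E(a,r)-R(a,r)}{r},$$

which is continuous in $r$ and tends to $0$ with $r$. The function

$$f(a,s)=V(a)+\ell(a,s-a)-R(a,|s-a|)-|s-a|^2$$

therefore has the stated properties. □

The number of choice variables in this construction cannot be reduced. By Lemma A.1, there is a differentiable, globally Lipschitz $\varphi:\mathbb R\to\mathbb R$ whose derivative is discontinuous at every rational point.

**Proposition 3.3** *The function $V(s)=\sum_{i=1}^m\varphi(s_i)$ satisfies the conditions of Theorem 3.1. Suppose that a regular program with $n$ choice variables has value function $V$, and that $A^*$ has a continuous selection on some nondegenerate cube. Then $n\ge m$. This applies, in particular, when solutions are unique.*

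*Proof* The gradient of a differentiable function is a pointwise limit of continuous difference quotients, so condition (b) holds. A single-valued $A^*$ is continuous, because its graph over a compact set is compact.

Suppose $n<m$. By Hurewicz's theorem (Appendix B), the selection takes a constant value $a_0$ on a compact connected set $K$ with more than one point. Put $F=f(a_0,\cdot)$. For $s\in K$, regularity and (2) give

$$F^o(s;x)=F'(s;x)\le\nabla V(s)\cdot x\qquad\text{for all }x.$$

Thus $\partial F(s)=\{\nabla V(s)\}$. By upper semicontinuity of $\partial F$, the restriction of $\nabla V$ to $K$ is continuous.

The projection of $K$ on some coordinate $i$ is a nondegenerate interval $I$. The graph of $\varphi'$ over $I$ is $\{(s_i,\varphi'(s_i)):s\in K\}$, which is compact. Hence $\varphi'$ is continuous on $I$, a contradiction. □

### 3.4 The Role of the Number of Parameters

Every Fréchet subgradient is the gradient of a $C^1$ function that touches $V$ locally from below ([14], Proposition 8.5). One might therefore expect condition (b) to reduce to the existence of a subgradient at each point. This is true for one parameter only.

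**Proposition 3.4** *If $m=1$, then $V$ is the value function of a regular program if and only if it is Lipschitz and $\partial_FV(s)\ne\emptyset$ for every $s\in S$.*

*Proof* By Theorem 3.1, it suffices to construct a Baire one selection. Let $d(s)=\frac12\min\{1,\operatorname{dist}(s,\mathbb R\setminus S)\}$. With $t$ ranging over $[d(s)/(k+1),d(s)/k]$, define the continuous functions

$$l_k(s)=\max_t\frac{V(s)-V(s-t)}t,\qquad r_k(s)=\min_t\frac{V(s+t)-V(s)}t .$$

Put $p_0=0$, and let $p_k$ be the median of $l_k$, $p_{k-1}$ and $r_k$. Each $p_k$ is continuous. Fix $s$. Then $\partial_FV(s)=[l,r]$, where $l=\limsup l_k\le r=\liminf r_k$.

If $l<r$, take $c\in\,]l,r[$. For large $k$ we have $l_k<c<r_k$, so $p_k$ lies between $p_{k-1}$ and $c$. The sequence is eventually monotone and converges. Since $l_k\le p_k\le r_k$ for large $k$, the limit lies in $[l,r]$.

If $l=r$, fix $\varepsilon>0$. For large $k$ we have $l_k<l+\varepsilon$. For such $k$, we get $p_k<l+\varepsilon$ whenever $p_{k-1}<l+\varepsilon$ or $r_k<l+\varepsilon$. The last inequality holds infinitely often, so eventually $p_k<l+\varepsilon$. Symmetrically, eventually $p_k>l-\varepsilon$. Thus $p_k\to l$. □

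For example, $|s|(2+\sin\log|s|)$, extended by $0$ at the origin, is the value function of a regular program. It has no one-sided derivatives at the origin.

**Proposition 3.5** *For every $m\ge2$, there are two concave, globally Lipschitz functions on $\mathbb R^m$ whose maximum has a Fréchet subgradient at every point but is not the value function of any regular program.*

*Proof* It suffices to treat $m=2$, since we may add coordinates on which the functions do not depend. Write $z=(x,y)$. Let $c_j=2^{-j-2}$ for $j\ge1$, so that $\sum_jc_j=1/4$. Choose distinct $x_j\in[0,1]$ such that the points with even index and those with odd index are both dense.

For a bounded sequence $(y_j)$, put $z_j=(x_j,y_j)$. The map

$$(y_i)_i\longmapsto\Big(\frac12\sum_j(-1)^jc_j|z_i-z_j|\Big)_i$$

is a contraction of $\ell^\infty$ with modulus at most $1/4$. Take its fixed point, and define

$$\Phi(z)=y-\sum_{j\text{ even}}c_j|z-z_j|,\qquad\Psi(z)=-y-\sum_{j\text{ odd}}c_j|z-z_j|,\qquad V=\max\{\Phi,\Psi\}.$$

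The fixed point equation says that $\Phi(z_j)=\Psi(z_j)$ for all $j$. The difference $\Phi-\Psi$ increases in $y$ at rate at least $7/4$ and is Lipschitz in $x$. Its zero set is therefore the graph of a Lipschitz function of $x$. Let $Z$ be the part of this graph over $[0,1]$. Both families of points $z_j$ are dense in $Z$.

By dominated convergence, $\Phi$ is differentiable except at the points $z_j$ with $j$ even, and $\Psi$ is differentiable except at those with $j$ odd. At every point, then, one of the two functions is differentiable and equals $V$. Its gradient belongs to $\partial_FV$.

Let $j$ be even and put $b=\nabla\Psi(z_j)$. Let $b'$ be the gradient at $z_j$ of $\Phi+c_j|\cdot-z_j|$. Then

$$V'(z_j;v)=\max\{b\cdot v,\ b'\cdot v-c_j|v|\}.$$

This equals $b\cdot v$ on the set $\{v:|(b'-b)\cdot v|<c_j|v|\}$. That set is open and symmetric, and it is nonempty because we are in the plane. Any $p\in\partial_FV(z_j)$ satisfies $(p-b)\cdot v\le0$ on it, so $p=b$. The only subgradient at $z_j$ thus has second coordinate at most $-3/4$. For $j$ odd, the same argument gives a unique subgradient, with second coordinate at least $3/4$.

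The restriction to $Z$ of any selection of $\partial_FV$ consequently has no point of continuity. By Baire's theorem it is not Baire one, and Theorem 3.1 applies. □

## 4 Applications and Extensions

### 4.1 The Set of Points of Regularity

Theorem 3.1 determines how much regularity survives maximization.

**Proposition 4.1** *The value function of a regular program has a singleton Clarke gradient, and hence is Clarke regular, on a dense $G_\delta$ subset of $S$. Conversely, every dense $G_\delta$ subset of $\mathbb R^m$ is exactly the set of points of regularity of the value function of a program as in Theorem 3.1(c). In particular, regularity may fail almost everywhere.*

*Proof* A Baire one selection $p$ is continuous on a dense $G_\delta$ set, and it equals $\nabla V$ wherever $V$ is differentiable. At a point $s$ of continuity, therefore, $\partial V(s)=\{p(s)\}$.

For the converse, apply Theorem 3.1 to the differentiable function of Lemma A.1. The last assertion follows because there are dense $G_\delta$ sets of measure zero. □

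**Application** These programs satisfy the hypotheses of Proposition 3.1 of [7] at every parameter, while its regularity conclusion can fail almost everywhere. They also show that continuous differentiability in $s$, in Proposition 3.3 of [7], cannot be understood separately for each choice. Proposition 3.2 of [7], which assumes that the partial gradient is closed in $(a,s)$, is not affected.

### 4.2 Clarke Regular Dynamic Programming

Consider the Bellman equation

$$V(s)=\max_{a\in D(s)}\{U(s,a)+\beta V(a)\},\qquad0<\beta<1.\tag{7}$$

Suppose that $U$ and $V$ are Lipschitz, that $U$ is Clarke regular in each argument separately, and that Criterion 3.1 holds. Proposition 4.3 of [7] asserts that $V$ is regular, and that its Clarke gradient is a singleton along interior optimal paths.

Ordinary differentiability does hold there, by the familiar sandwich argument (see Cotter and Park [15] and Clausen and Strub [16]). Indeed, $V$ has a subgradient everywhere. If $a$ is an interior optimal choice at $s$, then $\beta V\le V(s)-U(s,\cdot)$ near $a$, with equality at $a$, so $V$ also has a supergradient at $a$. The next result shows that differentiability cannot be improved upon.

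**Proposition 4.2** *Let $V:\mathbb R^m\to\mathbb R$ be bounded, globally Lipschitz and differentiable. Let $0<\beta<1$ and $D(s)=\{a:|a-s|\le1\}$. There is a Lipschitz return $U$, bounded on the graph of $D$ and $C^1$ in each argument separately, for which $V$ is the unique bounded solution of (7). Criterion 3.1 holds, and the unique optimal choice at $s$ is $a=s$.*

*Proof* Write $z=(s,a)$ and $W(z)=V(s)-\beta V(a)$. Let $\Delta$ be the diagonal, and put $d(z)=\operatorname{dist}(z,\Delta)$. Take the enlarged Whitney cubes $Q_i^*$ and the partition of unity $\phi_i$ for the complement of $\Delta$ (Appendix A). Let $\ell_i$ be a best uniform affine approximation of $W$ on $Q_i^*$, with error $e_i$. Define

$$U_0=\sum_i\phi_i\,(\ell_i-e_i)\ \text{ off }\Delta,\qquad U_0=W\ \text{ on }\Delta .$$

Then $U_0\le W$, and $U_0$ is smooth off $\Delta$.

Fix $z\notin\Delta$ and an affine function $\ell$. Let $\mu$ be the supremum of $|W-\ell|$ over the cubes $Q_i^*$ containing $z$. On each such cube, $e_i\le\mu$ and $|\ell_i-\ell|\le2\mu$, whence $|\nabla\ell_i-\nabla\ell|\le C\mu/d(z)$. It follows that

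$$|U_0(z)-\ell(z)|\le3\mu,\qquad|\nabla U_0(z)-\nabla\ell|\le C'\mu/d(z).\tag{8}$$

First take $\ell$ to be the constant $W(z)$, so that $\mu=O(d(z))$ uniformly. By (8), $\nabla U_0$ is bounded off $\Delta$ and $U_0-W=O(d)$. Thus $U_0$ is globally Lipschitz, and it is bounded on the graph of $D$.

Next take $\ell$ tangent to $W$ at $z_0=(s_0,s_0)$. Let $z\to z_0$ through points of the form $(s,s_0)$ or $(s_0,a)$. Then $d(z)=|z-z_0|/\sqrt2$, so $\mu=o(d(z))$, and (8) gives $\nabla U_0(z)\to\nabla W(z_0)$. Hence $U_0$ is $C^1$ in each argument separately.

Put $U(s,a)=U_0(s,a)-|s-a|^2$. Then

$$U(s,a)+\beta V(a)\le V(s)-|s-a|^2,$$

with equality at $a=s$. So $V$ solves (7) with the stated policy, and it is the only bounded solution by contraction. Criterion 3.1 holds with $N=\Lambda$ the closed ball of radius $1/2$ around $s$. □

**Application** Take $V$ from Lemma A.1, with a dense $G_\delta$ set of measure zero. Every state then lies on an interior optimal path, and the policy is unique and linear. Yet at almost every state $V$ is not Clarke regular and its gradient is discontinuous.

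## 5 Conclusions

We have identified the value functions generated by two hypotheses of nonsmooth envelope theory. The GMFCQ in partial gradients, with Clarke's hypothesis, gives exactly the pointwise Lipschitz functions. Regularity in the parameter, when the constraints can be locally ignored, gives exactly the Lipschitz functions with a Baire one field of Fréchet subgradients.

In both cases the whole class already arises with one choice variable and primitives that are infinitely differentiable in that variable. Stronger conclusions about the value function therefore need additional hypotheses of a different kind, such as the joint upper semicontinuity of partial gradients in Clarke's theorem.

## Appendices

### Appendix A. Lipschitz Functions

**Clarke gradients.** For a Lipschitz function $F$, the Clarke gradient $\partial F(s)$ is the convex hull of the limits of $\nabla F(s_j)$ as $s_j\to s$ through points of differentiability. Its support function is the Clarke derivative $F^o(s;\cdot)$. The function is *Clarke regular* at $s$ if the directional derivative $F'(s;\cdot)$ exists and equals $F^o(s;\cdot)$. This holds whenever $\partial F(s)$ is a singleton.

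The generalized Jacobian of a vector-valued function is defined in the same way. These correspondences have nonempty compact convex values and are upper semicontinuous. The mean value theorem states that $F(b)-F(a)$ lies in the convex hull of the vectors $M(b-a)$, with $M\in\partial F(x)$ and $x\in[a,b]$. See [9], Chapter 2.

**Whitney cubes.** The complement of a nonempty closed set $Z$ is a union of closed cubes $Q_i$ with disjoint interiors, whose sides $r_i$ are comparable to their distances from $Z$. Slightly enlarged cubes $Q_i^*$ retain this comparability, are locally finite off $Z$, and have bounded overlap. They support a smooth partition of unity $\phi_i\ge0$ with $|\nabla\phi_i|\le C/r_i$. See [17], Chapter VI.

The following is the classical construction of Volterra type (see [18] for one variable).

**Lemma A.1** *For every dense $G_\delta$ set $R\subset\mathbb R^m$, there is a bounded, globally Lipschitz, differentiable function $V$ whose gradient is continuous exactly on $R$. This function is Clarke regular exactly on $R$.*

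*Proof* Let $\psi$ be smooth and supported in the unit ball, with $\max|\nabla\psi|=1$. For a nonempty, closed, nowhere dense set $Z$, let $x_i$ be the centers of its Whitney cubes. Put $\rho_i=\min\{1,r_i^2\}/4$ and

$$V_Z(x)=\sum_i\rho_i\,\psi\big((x-x_i)/\rho_i\big).$$

The summands have disjoint supports, $V_Z$ is smooth off $Z$, and $|V_Z|\le\min\{1,C\operatorname{dist}(\cdot,Z)^2\}$. Hence $V_Z$ is differentiable, with $|\nabla V_Z|\le1$ everywhere and $\nabla V_Z=0$ on $Z$. Since $Z$ is nowhere dense, $|\nabla V_Z|$ takes the value $1$ in every neighborhood of each point of $Z$. Set $V_\emptyset=0$.

Write $\mathbb R^m\setminus R=\bigcup_{j\ge1}Z_j$ with each $Z_j$ closed and nowhere dense, and put $V=\sum_j4^{-j}V_{Z_j}$. The series of gradients converges uniformly, so $V$ is differentiable and $\nabla V$ is continuous at each point of $R$. If $j$ is the least index with $s\in Z_j$, then

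$$\limsup_{y\to s}|\nabla V(y)-\nabla V(s)|\ge4^{-j}-2\sum_{i>j}4^{-i}>0 .$$

Finally, a differentiable Lipschitz function is regular at $s$ if and only if $\partial V(s)=\{\nabla V(s)\}$. This is equivalent to continuity of $\nabla V$ at $s$. □

### Appendix B. Baire One Functions and Dimension

A function from a metric space to $\mathbb R^m$ is a pointwise limit of continuous functions if and only if the preimage of every open set is $F_\sigma$ (Lebesgue–Hausdorff). On a completely metrizable space, such a function is continuous on a dense $G_\delta$ set (Baire). See [19], Section 24.

Hurewicz's theorem states that a continuous map from a compact metric space $X$ to a separable metric space $Y$, whose nonempty fibers are zero-dimensional, can exist only if $\dim X\le\dim Y$ ([20], Chapter VI). A totally disconnected compact metric space is zero-dimensional. Consequently, if $n<m$, every continuous map from an $m$-dimensional cube to $\mathbb R^n$ is constant on some compact connected set with more than one point.

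## References

1. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. Trans. Am. Math. Soc. **264**, 77–89 (1981)
2. Clarke, F.H.: Generalized gradients and applications. Trans. Am. Math. Soc. **205**, 247–262 (1975)
3. Askri, K., LeVan, C.: Differentiability of the value function of nonclassical optimal growth models. J. Optim. Theory Appl. **97**, 591–604 (1998)
4. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**, 583–601 (2002)
5. Oyama, D., Takenawa, T.: On the (non-)differentiability of the optimal value function when the optimal solution is unique. J. Math. Econ. **76**, 21–32 (2018)
6. Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S.: Geometric and computational hardness of bilevel programming. arXiv:2407.12372 (2024)
7. Morand, O., Reffett, K., Tarafdar, S.: Generalized envelope theorems: applications to dynamic programming. J. Optim. Theory Appl. (2018). https://doi.org/10.1007/s10957-018-1241-5
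8. Hiriart-Urruty, J.-B.: Refinements of necessary optimality conditions in nondifferentiable programming I. Appl. Math. Optim. **5** (1979)
9. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
10. Pourciau, B.H.: Analysis and optimization of Lipschitz continuous mappings. J. Optim. Theory Appl. **22**, 311–351 (1977)
11. Auslender, A.: Differentiable stability in non convex and non differentiable programming. Math. Program. Stud. **10**, 29–41 (1979)
12. Saint Raymond, J.: Fonctions boréliennes sur un quotient. Bull. Sci. Math. **100**, 141–147 (1976)
13. Baire, R.: Sur les fonctions de variables réelles. Ann. Mat. Pura Appl. **3**, 1–123 (1899)
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
15. Cotter, K.D., Park, J.-H.: Non-concave dynamic programming. Econ. Lett. **90**, 141–146 (2006)
16. Clausen, A., Strub, C.: Reverse calculus and nested optimization. J. Econ. Theory **187**, 105019 (2020)
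17. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
18. Bruckner, A.M.: Differentiation of Real Functions. Springer, Berlin (1978)
19. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
20. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
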